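\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{bm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\0{\bm{0}}
\def\a{\bm{a}} \def\b{\bm{b}} \def\e{\bm{e}} \def\f{\bm{f}}
\def\g{\bm{g}} \def\h{\bm{h}} \def\n{\bm{n}} \def\u{\bm{u}}
\def\v{\bm{v}} \def\w{\bm{w}} \def\x{\bm{x}} \def\y{\bm{y}}
\def\z{\bm{z}}
\def\A{\bm{A}} \def\B{\bm{B}} \def\C{\bm{C}} \def\E{\bm{E}}
\def\F{\bm{F}} \def\H{\bm{H}} \def\I{\bm{I}} \def\K{\bm{K}}
\def\L{\bm{L}} \def\M{\bm{M}} \def\N{\bm{N}} \def\P{\bm{P}}
\def\Q{\bm{Q}} \def\R{\bm{R}} \def\S{\bm{S}} \def\T{\bm{T}}
\def\U{\bm{U}} \def\W{\bm{W}} \def\X{\bm{X}} \def\Y{\bm{Y}}
\def\CC{\mathcal{C}} \def\GC{\mathcal{G}} \def\IC{\mathcal{I}}
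\def\JC{\mathcal{J}} \def\RC{\mathcal{R}} \def\XC{\mathcal{X}}
\def\YC{\mathcal{Y}} \def\ZC{\mathcal{Z}}
\def\Pib{\bm{\Pi}}
\def\Real{\mathbb{R}}
\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\by}[2]{$#1$-by-$#2$}

\title{Rank-Independent Robustness in the Matrix 2-Norm\\
for the Separable NMF Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Separable nonnegative matrix factorization (NMF) asks for $r$ columns of a data matrix
that approximate an unknown basis matrix $\F$.
Mizutani proved that, if the noise has matrix $2$-norm
$\epsilon \le \sigma_{\min}(\F)/(1225\sqrt{r})$,
the preconditioned successive projection algorithm (SPA) finds each column of $\F$
within $(432\kappa(\F)+4)\epsilon$.
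For $\F$ as a whole, this gives an error of order $\sqrt{r}\,\kappa(\F)\epsilon$ in the matrix $2$-norm,
and we show that no preconditioner lets SPA do better.
This paper removes $\sqrt{r}$ from both the hypothesis and the conclusion
by computing the preconditioner and the selection together.
If $\epsilon \le \sigma_{\min}(\F)/500$, our algorithm returns a submatrix
within $(200\kappa(\F)+1)\epsilon$ of $\F$ in the matrix $2$-norm.
The error is optimal up to an absolute constant.
The algorithm solves polynomially many semidefinite programs and needs no estimate of the noise level.
\end{abstract}

\section{Introduction}

Consider a \by{d}{m} matrix of the form
\begin{equation} \label{Eq: separable}
 \A = \F\W, \qquad \F \in \Real^{d \times r}, \qquad \W = (\I, \K)\Pib \in \Real^{r \times m}_+,
\end{equation}
with $\I$ the identity of order $r$ and $\Pib$ a permutation matrix.
When the {\it basis matrix} $\F$ is nonnegative, $\A$ is called {\it separable}.
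The columns of $\F$ occur among those of $\A$, and the task is to locate them in noisy data.
\begin{quote}
 {\bf (Separable NMF Problem with Noise)} \
 Given $\wt{\A} = \A + \N$ and $r$, choose a set $\IC$ of $r$ column indices
 for which the submatrix $\wt{\A}(\IC)$ is close to $\F$.
\end{quote}
Arora, Ge, Kannan and Moitra \cite{Aro12} gave the first polynomial-time algorithm
with a guarantee under noise.
The problem is used to model topic extraction and hyperspectral unmixing \cite{Aro13, Gil14}.

A standard method is the successive projection algorithm (SPA) of \cite{Ara01}.
Gillis and Vavasis established its robustness in \cite{Gil14},
and improved it in \cite{Gil15} by a preconditioner, which they analyzed for $d=r$.
Mizutani \cite{Miz15} extended the analysis to all $d \ge r$, measuring the noise by $\|\N\|_2$.
Cheaper preconditioners were studied in \cite{GilMa15, Miz18}.
Barbarino and Gillis \cite{Bar25} proved that the error bounds for SPA and its preconditioned version
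have the right dependence on the conditioning of $\F$.
Other guarantees come from linear programming \cite{Bit12, GilLuc14, Miz22}
and from combinatorial formulations \cite{Gil19}.

These results control the error one column at a time.
However, the estimate of $\F$ is normally used as a linear map; it is inverted, for example, to estimate $\W$.
The relevant error is then $\|\wt{\A}(\IC) - \F\|_2$.
It can exceed the largest column error by a factor $\sqrt{r}$,
since the errors of different columns may point in the same direction.
As we will see, this happens for the preconditioned SPA even if $\F = \I$ and the noise is arbitrarily small.

Our goal is a bound on $\|\wt{\A}(\IC) - \F\|_2$ in terms of $\|\N\|_2$
in which neither the error nor the allowed noise depends on $r$, $d$ or $m$.
Theorem \ref{Theo: main} provides it, for a new algorithm.
Its hypothesis is weaker and its conclusion is stronger than those of the main theorem of \cite{Miz15},
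constants included.
We know of no earlier bound of this kind, even for exhaustive search.

Section \ref{Sec: robustness} reviews the preconditioned SPA, presents the algorithm,
and compares our result with the earlier ones.
Section \ref{Sec: analysis} contains the proofs.

\subsection{Notation and Terminology}

For a matrix $\A$, we write $\a_i$ for its $i$th column, $A_{ji}$ for its $(j,i)$ entry
and $\A^\dagger$ for its pseudoinverse.
Its singular values are $\sigma_{\max}(\A) = \sigma_1(\A) \ge \sigma_2(\A) \ge \cdots \ge \sigma_{\min}(\A)$,
and $\kappa(\A) = \sigma_{\max}(\A)/\sigma_{\min}(\A)$.
The all-ones vector is $\e$, and the unit vectors are $\e_i$.
The relation $\le$ is entrywise, whereas $\S \succeq \0$ means that $\S$ is positive semidefinite.
For a square matrix $\R$, the matrix $\off(\R)$ is $\R$ with its diagonal set to zero.
Index sets are ordered, and $\IC(j)$ is the $j$th element of $\IC$.
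We put $\dist(\F', \F) = \min_{\Pib}\|\F'\Pib - \F\|_2$, the minimum being over permutation matrices.
This function is symmetric and obeys the triangle inequality.

A nonnegative matrix is {\it substochastic} if its column sums are at most one.
Let $\YC$ be the set of \by{r}{m} substochastic matrices, and let
\begin{equation*}
 \XC = \{\X \in \Real^{m \times r}_+ : \X^\top\e = \e, \ \X\e \le \e\}.
\end{equation*}
For a set $\IC$ of $r$ indices, $\X_{\IC} = (\e_{\IC(1)}, \ldots, \e_{\IC(r)})$ lies in $\XC$,
and $\A\X_{\IC} = \A(\IC)$.
We therefore call the elements of $\XC$ {\it fractional selections}.

\subsection{Tools from Linear Algebra} \label{Subsec: tools}

We will often use the facts that $\|\off(\R)\|_2 \le 2\|\R\|_2$,
and that $\0 \le \B \le \C$ implies $\|\B\|_2 \le \|\C\|_2$.
If $\R$ is an \by{r}{r} substochastic matrix with diagonal entries at least $1-\eta$, then
\begin{equation} \label{Eq: substochastic}
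 \|\off(\R)\|_2 \le \sqrt{r}\,\eta, \quad
 \|\R - \I\|_2 \le \|\off(\R)\|_2 + \eta, \quad
 \|\R\|_2 \le \|\off(\R)\|_2 + 1.
\end{equation}
A symmetric nonnegative matrix $\H$ has an entrywise positive vector $\u$ with $\H\u \le \|\H\|_2\u$.
It is obtained by joining the Perron vectors of the irreducible blocks of $\H$.

Our argument works for a family of norms no larger than the $2$-norm.
Let $2 \le r \le p \le m$. For a matrix $\E$ with $m$ columns, define
\begin{equation*}
 \|\E\|_{[p]}^2 = \max\Bigl\{ \tr(\E\S\E^\top) : \S \succeq \0, \ \tr(\S) \le 1, \
 \sum_{i,k}|S_{ik}| \le p \Bigr\}.
\end{equation*}
This is the relaxation of sparse principal component analysis due to d'Aspremont et al.\ \cite{dAs07}.
It is a norm, being a maximum of the seminorms $\|\E\S^{1/2}\|_F$.
By semidefinite duality and a Schur complement, $\|\E\|_{[p]} \le \tau$ holds
if and only if there are $a, b \ge 0$ and a symmetric $\U$ with
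\begin{equation*}
 a + pb \le \tau, \qquad |U_{ik}| \le b \ \mbox{for all} \ i,k, \qquad
 \begin{pmatrix} \tau\I & \E \\ \E^\top & a\I + \U \end{pmatrix} \succeq \0.
\end{equation*}
A reader interested only in the $2$-norm may take $p=m$ throughout.

\begin{lemm} \label{Lemm: norm}
 The norm $\|\cdot\|_{[p]}$ has the following properties.
 \begin{enumerate}[{\normalfont (a)}]
  \item $\|\C\E\|_{[p]} \le \|\C\|_2\|\E\|_{[p]}$.
  \item $\|\E\|_{[p]} \le \|\E\|_{[m]} = \|\E\|_2$ and $\|\E\|_{[p]} \le \sqrt{p}\max_i\|\E\e_i\|_2$.
  \item $\|\E\e_i\|_2$, $\|\E(\e_i - \e_k)\|_2/\sqrt{2}$ and $\|\E\X\|_2$
	are at most $\|\E\|_{[p]}$ for all $i,k$ and all $\X \in \XC$.
 \end{enumerate}
\end{lemm}
\begin{proof}
 Part (a) follows from $\|\C\E\S^{1/2}\|_F \le \|\C\|_2\|\E\S^{1/2}\|_F$.
 The trace of $\E\S\E^\top$ is at most $\|\E\|_2^2\tr(\S)$,
 and also at most $\max_i\|\E\e_i\|_2^2\sum_{i,k}|S_{ik}|$.
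 Taking $\S = \x\x^\top$ shows that $\|\E\x\|_2 \le \|\E\|_{[p]}$
 whenever $\|\x\|_2 \le 1$ and $\|\x\|_1 \le \sqrt{p}$.
 For $p=m$ this covers every unit vector, so (b) holds.
 It also covers $\e_i$, $(\e_i - \e_k)/\sqrt{2}$ and $\X\v$ for a unit vector $\v \in \Real^r$.
 Indeed, the row and column sums of $\X$ are at most one, whence
 $\|\X\v\|_2 \le 1$ and $\|\X\v\|_1 \le \|\v\|_1 \le \sqrt{r}$.
\end{proof}

\section{Noise Robustness in the Matrix 2-Norm for Separable NMF Problems}
\label{Sec: robustness}

We first recall the guarantee for the preconditioned SPA
and show that it does not carry over to the matrix $2$-norm.
We then describe our algorithm, and finally state and discuss the result.

\subsection{Review of the Preconditioned SPA}

We work under the assumption of \cite{Gil14, Gil15, Miz15}, which does not ask $\F$ to be nonnegative.

\begin{assump} \label{Assump}
 $\A$ has the form (\ref{Eq: separable}), where $\F$ has rank $r$ and $\W$ is substochastic.
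\end{assump}

SPA runs for $r$ rounds.
In each round, it selects a column of largest Euclidean norm
and projects all columns onto the orthogonal complement of that column.
The preconditioned SPA first forms $\P = \U_r^\top\wt{\A}$,
where $\U_r$ holds the leading $r$ left singular vectors of $\wt{\A}$.
It computes the ellipsoid $\{\x : \x^\top\L\x \le 1\}$ of least volume containing the columns of $\P$,
and applies SPA to $\L^{1/2}\P$.
For $d=r$, Theorem 2.9 of \cite{Gil15} gives a column error $O(\kappa(\F)\epsilon)$
when $\max_i\|\n_i\|_2 \le \epsilon \le O(\sigma_{\min}(\F)/r^{3/2})$.
The result for general $d$ is the following.

\begin{theo}[Theorem 3 of \cite{Miz15}] \label{Theo: Mizutani}
 Let $r \ge 2$, let $\A$ satisfy Assumption \ref{Assump}, and let
 $\|\N\|_2 = \epsilon \le \sigma_{\min}(\F)/(1225\sqrt{r})$.
 The output $\IC$ of the preconditioned SPA on $\wt{\A} = \A + \N$ can be ordered so that
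 \begin{equation*}
  \max_{j}\|\wt{\a}_{\IC(j)} - \f_j\|_2 \le (432\kappa(\F) + 4)\epsilon.
 \end{equation*}
\end{theo}

It follows that $\dist(\wt{\A}(\IC), \F) = O(\sqrt{r}\,\kappa(\F)\epsilon)$.
Neither a finer analysis nor another preconditioner can improve this order.

\begin{prop} \label{Prop: SPA}
 Let $r \ge 2$, $\omega \ge 1$ and $0 < \epsilon < 1$.
 There is an input $\wt{\A} = \A + \N$ satisfying Assumption \ref{Assump},
 with $d=r$, $\sigma_{\min}(\F) = 1$, $\kappa(\F) = \omega$ and $\|\N\|_2 = \epsilon$,
 such that for every nonsingular $\Q$, the output $\IC$ of SPA on $\Q\wt{\A}$ satisfies
 \begin{equation*}
  \dist(\wt{\A}(\IC), \F) \ge \frac{r-1}{\sqrt{2r}}\,\kappa(\F)\epsilon.
 \end{equation*}
\end{prop}

The proof is in Section \ref{Subsec: lower bounds}.
Thus the rule for selecting columns has to change.

\subsection{Joint Preconditioning and Selection}

An ideal preconditioner $\Q = \F^\dagger$ maps $\wt{\A}$ close to a substochastic matrix
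that contains the identity.
We accordingly look for $\Q$, $\Y \in \YC$ and $\X \in \XC$ with
$\Q\wt{\A} \approx \Y$ and $\Y\X \approx \I$.
Up to noise, $\Y\X$ is the product of $\Q\F$, which measures the quality of the preconditioner,
and $\W\X$, which measures the quality of the selection.
We cannot observe either factor.
But both are nonnegative up to noise, so their off-diagonal entries cannot cancel in the product.
This has two consequences.
The observable quantity $\|\off(\Y\X)\|_2$ bounds the errors of both factors,
and, though not convex, it can be driven down to the noise level by linearized steps.

The construction uses a scale $s > 0$, which should be somewhat below $\sigma_{\min}(\F)$.

\subsubsection{Case of a Given Scale}

We need a rough location of the basis columns to start from.
Put $\alpha = 1/100$ and
\begin{align*}
 \ZC &= \{\z \in \Real^d : \|\z\|_2 \le 1/s, \ -\alpha \le \z^\top\wt{\a}_k \le 1+\alpha
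 \ \mbox{for all} \ k\}, \\
 D_{ik} &= \max_{\z \in \ZC}|\z^\top(\wt{\a}_i - \wt{\a}_k)|, \\
 \ZC_i &= \{\z \in \ZC : \z^\top\wt{\a}_i \ge 1-\alpha, \
 \z^\top\wt{\a}_k \le 1 - D_{ik} + 7\alpha \ \mbox{for all} \ k\}.
\end{align*}
A vector in $\ZC_i$ separates column $i$ from all columns that are far from it.
This adapts the robust loner test of \cite{Aro12} to a distance $D_{ik}$ built from the data.

Step 1 of Algorithm \ref{Alg: fixed} converts these vectors into indices $i_j$
and scores $\gamma_{ij} \ge 0$.
A small score indicates that column $i$ is near $\f_j$.
For $\tau \ge 0$, let $\Omega(\tau)$ be the set of
$(\Q, \Y, \X) \in \Real^{r \times d} \times \YC \times \XC$ such that
\begin{gather*}
 \|\Q\|_2 \le 1/s, \qquad \|\Q\wt{\A} - \Y\|_{[p]} \le \tau, \\
 Y_{j,i_j} \ge 1 - 2\tau \quad \mbox{and} \quad \sum_{i}\gamma_{ij}X_{ij} \le 2\tau
 \quad \mbox{for} \ j = 1, \ldots, r.
\end{gather*}
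The linearized step at a point $(\Y_t, \X_t)$ is the semidefinite program
\begin{equation*}
 \begin{array}{lll}
  \mathsf{R}_t: & \mbox{minimize} & \tau, \\
  & \mbox{subject to} & (\Q, \Y, \X) \in \Omega(\tau), \\
  & & \|\off(\Y\X_t + \Y_t\X)\|_2 \le 1.1\,(\|\off(\Y_t\X_t)\|_2 + 8\tau),
 \end{array}
\end{equation*}
in the variables $\tau$, $\Q$, $\Y$ and $\X$.
It is feasible for large $\tau$, and its minimum is attained by compactness.
Minimizing the tolerance, so as not to need the noise level, is a device also used in \cite{Miz22}.
The update in step 2 is of Frank--Wolfe type \cite{Fra56}.

\begin{algorithm}[t]
 \caption{Joint preconditioning and selection at scale $s$} \label{Alg: fixed}
 \textbf{Input:} $\wt{\A} \in \Real^{d \times m}$, integers $r \le p \le m$, and $s > 0$. \\
 \textbf{Output:} A triple $(\IC, \Q, \wh{\W})$, or failure.
 \begin{enumerate}
  \item[\textbf{1:}]
	Set $\JC \leftarrow \{i : \ZC_i \neq \emptyset\}$.
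	While $\JC \neq \emptyset$, take any $i \in \JC$ and $\z \in \ZC_i$, record $\z$,
	and delete from $\JC$ every $k$ with $\z^\top\wt{\a}_k > 1/2$.
	Fail unless exactly $r$ vectors $\z_1, \ldots, \z_r$ were recorded.
	Let $i_j$ maximize $\z_j^\top\wt{\a}_i$ over $i = 1, \ldots, m$, and set
	$\gamma_{ij} = \frac{4}{3}\z_j^\top(\wt{\a}_{i_j} - \wt{\a}_i)$.

  \item[\textbf{2:}]
	Set $\theta = 1/(17\sqrt{r})$ and $L = \lceil 19\sqrt{r}\ln(17\sqrt{r})\rceil$.
	Take $(\Q_0, \Y_0, \X_0) \in \Omega(\tau)$ with $\tau$ as small as possible.
	For $t = 0, \ldots, L-1$, let $(\Q', \Y', \X')$ solve $\mathsf{R}_t$ and set
	\begin{equation*}
	 (\Q_{t+1}, \Y_{t+1}, \X_{t+1}) = (1-\theta)(\Q_t, \Y_t, \X_t) + \theta(\Q', \Y', \X').
	\end{equation*}
	Put $\Q = \Q_L$ and $\Y = \Y_L$.

  \item[\textbf{3:}]
	For each $\beta < 1/2$ among the numbers $1 - Y_{ji}$, form the disjoint sets
	$\CC_j = \{i : Y_{ji} \ge 1-\beta\}$, and let $\b_i = \y_i - Y_{ji}\e_j$ for $i \in \CC_j$.
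	If no $\CC_j$ is empty, compute
	\begin{equation*}
	 \lambda(\beta) = \min\Bigl\{\Bigl\|\sum_j\sum_{i \in \CC_j}x_i\b_i\b_i^\top\Bigr\|_2^{1/2} :
	 \x \ge \0, \ \sum_{i \in \CC_j}x_i = 1 \ \mbox{for all} \ j\Bigr\}.
	\end{equation*}
	Fail if there is no such $\beta$.
	Otherwise take the $\beta$ minimizing $\lambda(\beta) + 2\beta$,
	and round its solution $\x$ to an index set $\IC$ by Lemma \ref{Lemm: rounding}.

  \item[\textbf{4:}]
	Let $\wh{\W}$ be $\Y$ with the submatrix $\Y(\IC)$ replaced by $\I$.
	Output $(\IC, \Q, \wh{\W})$.
 \end{enumerate}
\end{algorithm}

\subsubsection{Case of an Unknown Scale}

Algorithm \ref{Alg: main} lowers $s$ until the output of Algorithm \ref{Alg: fixed} has a small residual.
We will show that this happens only when $s \le 2\sigma_{\min}(\F)$,
so one further halving yields a suitable scale.

\begin{algorithm}[t]
 \caption{Joint preconditioning and selection} \label{Alg: main}
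 \textbf{Input:} $\wt{\A} \in \Real^{d \times m}$ and integers $r \le p \le m$. \\
 \textbf{Output:} A triple $(\IC, \Q, \wh{\W})$.
 \begin{enumerate}
  \item[\textbf{1:}] Set $s \leftarrow \sigma_r(\wt{\A})$.
  \item[\textbf{2:}] Run Algorithm \ref{Alg: fixed} at scale $s$.
	If it fails, or if $\|\Q\wt{\A} - \wh{\W}\|_{[p]} > 0.09$,
	set $s \leftarrow 5s/6$ and repeat this step.
  \item[\textbf{3:}] Run Algorithm \ref{Alg: fixed} at scale $s/2$ and return its output.
 \end{enumerate}
\end{algorithm}

\subsection{Our Result and Its Comparison with Theorem \ref{Theo: Mizutani} by Mizutani}

\begin{theo} \label{Theo: main}
 Let $2 \le r \le p \le m$, and let $\wt{\A} = \A + \N$ with $\A$ satisfying Assumption \ref{Assump}.
 Suppose that $\|\N\|_2 \le \epsilon$, or only that $\|\N\|_{[p]} \le \epsilon$, where
 \begin{equation*}
  \epsilon \le \frac{\sigma_{\min}(\F)}{500}.
 \end{equation*}
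 Then Algorithm \ref{Alg: main} stops after $O(\log m)$ calls of Algorithm \ref{Alg: fixed}.
 After a renumbering of the columns of $\F$ and the rows of $\W$, its output satisfies
 \begin{equation} \label{Eq: main}
  \|\wt{\A}(\IC) - \F\|_2 \le (200\kappa(\F) + 1)\epsilon.
 \end{equation}
 Moreover, with $\delta = \epsilon/\sigma_{\min}(\F)$, the following hold.
 \begin{enumerate}[{\normalfont (a)}]
  \item $\|\W(\IC) - \I\|_2 \le 200\delta$, and
	$\|\wt{\a}_{\IC(j)} - \f_j\|_2 \le 400\delta\max_l\|\f_l\|_2 + \epsilon$ for all $j$.
  \item $\|\Q\F - \I\|_2 \le 75\delta$ and $\|\Q\|_2 \le 2.4/\sigma_{\min}(\F)$.
  \item If $p = m$, then $\wh{\F} = \wt{\A}\wh{\W}^\dagger$ satisfies
	$\|\wt{\A} - \wh{\F}\wh{\W}\|_2 \le (110\kappa(\F) + 1)\epsilon$.
 \end{enumerate}
\end{theo}

In comparison with Theorem \ref{Theo: Mizutani}, the allowed noise is larger by a factor of order $\sqrt{r}$,
and the error in the matrix $2$-norm is smaller by a factor of the same order.
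The column bound in (a) has the sharper form discussed in \cite{Bar25},
with $\max_l\|\f_l\|_2$ in place of $\sigma_{\max}(\F)$.
Part (b) says that the preconditioner nearly inverts $\F$.
Since $\wh{\W}$ is substochastic and contains $\I$, part (c) gives a matrix of the form (\ref{Eq: separable})
whose distance from the entire data matrix is bounded independently of its size.

The error (\ref{Eq: main}) is optimal up to a constant.
Furthermore, it cannot follow from any guarantee, for any algorithm,
whose only hypothesis on the noise is a bound on the norms of its columns.

\begin{prop} \label{Prop: lower}
 Let $r \ge 2$, and consider any rule that assigns an estimate $\wh{\F}$ to each $\wt{\A}$.
 \begin{enumerate}[{\normalfont (a)}]
  \item For $\omega \ge 1$ and $0 < \epsilon \le 1/2$, some input satisfying Assumption \ref{Assump} has
	$\|\N\|_2 \le \epsilon$, $\sigma_{\min}(\F) \ge 1/2$, $2\omega \le \kappa(\F) \le 4\omega$ and
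	$\dist(\wh{\F}, \F) \ge \kappa(\F)\epsilon/16$.
  \item For $0 < \epsilon \le 1/(2\sqrt{r})$, some input satisfying Assumption \ref{Assump} has
	$\max_i\|\n_i\|_2 \le \epsilon$, $\sigma_{\min}(\F) \ge 1/2$, $\kappa(\F) \le 3$ and
	$\dist(\wh{\F}, \F) \ge (r-1)\epsilon/(2\sqrt{r})$.
 \end{enumerate}
\end{prop}

Part (a) is in the spirit of the tightness results of \cite{Gil19, Bar25}, and is included for completeness.
For noise bounded column by column, Lemma \ref{Lemm: norm}(b) and Theorem \ref{Theo: main} give the following.

\begin{coro} \label{Coro: columns}
 Let $r \ge 2$, let $\A$ satisfy Assumption \ref{Assump}, and let
 $\max_i\|\n_i\|_2 \le \epsilon \le \sigma_{\min}(\F)/(500\sqrt{r})$.
 Then Algorithm \ref{Alg: main} with $p=r$ returns $\IC$ with
 $\dist(\wt{\A}(\IC), \F) \le (200\kappa(\F)+1)\sqrt{r}\,\epsilon$.
\end{coro}

The factor $\sqrt{r}$ in this error is necessary by Proposition \ref{Prop: lower}(b).
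The allowed noise does not depend on $m$, whereas in Corollary 1 of \cite{Miz15} it is of order
$\sigma_{\min}(\F)/\sqrt{rm}$.
For $d=r$ and within its narrower noise range, the result of \cite{Gil15}
gives the same order in the matrix $2$-norm and a better one for single columns.

\begin{remark}
 The order $\sigma_{\min}(\F)$ of the allowed noise is the limit for identifying the basis columns.
 Take $\F = \I$ and $\wt{\A} = (\e_1, \ldots, \e_{r-1}, \e_r/2, \e_r/2)$.
 This matrix arises with $\|\N\|_2 = 1/\sqrt{2}$ from $\W = (\I, \0)$,
 and also from the same $\W$ with its last two columns exchanged.
 No $\IC$ makes $\W(\IC)$ nonsingular in both cases.
\end{remark}

\begin{remark}
 One call of Algorithm \ref{Alg: fixed} solves $O(m^2)$ second-order cone or semidefinite programs
 of polynomial size, and otherwise performs polynomially many operations of linear algebra.
 As in \cite{Gil15, Miz15}, we regard convex programs and spectral decompositions as solved exactly.
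 The algorithm is far more expensive than the preconditioned SPA,
 and we make no claim about its practical speed.
\end{remark}

\section{Analysis of the Noise Robustness of Algorithm \ref{Alg: main}}
\label{Sec: analysis}

After fixing some notation, we prove the two lower bounds and then Theorem \ref{Theo: main}.

\subsection{Preliminaries}

Write $\sigma = \sigma_{\min}(\F)$.
Choose indices $\pi_1, \ldots, \pi_r$ with $\w_{\pi_j} = \e_j$, and let
$\X^* = (\e_{\pi_1}, \ldots, \e_{\pi_r}) \in \XC$, so that $\W\X^* = \I$ and $\A\X^* = \F$.
Let $\GC_j$ be the convex hull of $\0$ and the $\f_l$ with $l \neq j$.
Since $\W$ is substochastic, for all $j$ and $k$ we can write
\begin{equation} \label{Eq: split}
 \a_k = W_{jk}\f_j + (1 - W_{jk})\g \quad \mbox{with} \ \g \in \GC_j.
\end{equation}

To a triple $(\Q, \Y, \X) \in \Real^{r \times d} \times \YC \times \XC$ we attach the matrices
\begin{equation} \label{Eq: EMT}
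 \E = \Y - \Q\A, \qquad \M = \Y\X^*, \qquad \T = \W\X.
\end{equation}
Both $\M$ and $\T$ are \by{r}{r} and substochastic. We have
\begin{equation} \label{Eq: identity}
 \M = \Q\F + \E\X^* \quad \mbox{and} \quad \Y = \M\W + \E - \E\X^*\W.
\end{equation}
Multiplying the second identity by $\X$ gives $\Y\X - \M\T = \E\X - \E\X^*\T$.
Hence, by Lemma \ref{Lemm: norm}(c),
\begin{equation} \label{Eq: product}
 \|\Y\X - \M\T\|_2 \le \|\E\|_{[p]}(1 + \|\T\|_2).
\end{equation}

\subsection{Proof of Propositions \ref{Prop: SPA} and \ref{Prop: lower}}
\label{Subsec: lower bounds}

\begin{proof}[Proof of Proposition \ref{Prop: SPA}]
 Let $t = \epsilon/\sqrt{2}$, $m = 2r-1$ and $\F = \diag(1, \ldots, 1, \omega)$.
 The first $r$ columns of $\W$ form $\I$.
 For $j < r$, put $\w_{r+j} = (1-t)\e_j + t\e_r$, $\n_j = -t\e_j$ and $\n_{r+j} = t\e_j$, and put $\n_r = \0$.
 Then $\N\N^\top = 2t^2\diag(1, \ldots, 1, 0)$, so $\|\N\|_2 = \epsilon$.
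 The data are $\wt{\a}_r = \omega\e_r$ and, for $j<r$,
 \begin{equation*}
  \wt{\a}_{r+j} = \e_j + t\omega\e_r, \qquad
  \wt{\a}_j = (1-t)\e_j = (1-t)(\wt{\a}_{r+j} - t\wt{\a}_r).
 \end{equation*}
 For any nonzero \by{r}{r} matrix $\R$ and any $j<r$, it follows that
 $\|\R\wt{\a}_j\|_2 \le (1-t^2)\max_{i \ge r}\|\R\wt{\a}_i\|_2$.
 The maximum is positive because $\wt{\a}_r, \ldots, \wt{\a}_{2r-1}$ span $\Real^r$.
 Each round of SPA maximizes $\|\R\wt{\a}_i\|_2$, where $\R$ is a nonzero projector times $\Q$
 and annihilates the columns already chosen.
 Therefore $\IC = \{r, \ldots, 2r-1\}$.
 For every order of $\IC$, we have $(\wt{\A}(\IC) - \F)\e = (r-1)t\omega\e_r$.
 Dividing by $\|\e\|_2 = \sqrt{r}$ gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop: lower}]
 In each part, we give one matrix $\wt{\A}$ that arises from two basis matrices $\F$ and $\F'$.
 Any estimate is at distance at least $\dist(\F', \F)/2$ from one of them.

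 (a) Let $t = \epsilon/2$, $\f_1 = 2\omega\e_1$, $\f_2 = \omega\e_1 + \e_2$, and $\f_j = \e_j$ for $j \ge 3$.
 Obtain $\F'$ by replacing $\f_2$ with $\f_2' = (1-t)\f_2$, and let $\wt{\A} = (\F, \f_2')$.
 This arises from $\F$ with no noise.
 It arises from $\F'$ with noise of $2$-norm at most $\epsilon$, because
 \begin{equation*}
  \f_2 = \frac{1}{1+t}\f_2' + \frac{t}{1+t}\f_1 + \frac{2t}{1+t}\e_2.
 \end{equation*}
 The leading \by{2}{2} block of $\F$ has determinant $2\omega$ and Frobenius norm at most $\sqrt{6}\omega$.
 As $t \le 1/4$, both $\F$ and $\F'$ have
 $2\omega \le \sigma_{\max} \le \sqrt{6}\omega$ and $\frac{3}{4}\cdot\frac{2}{\sqrt{6}} \le \sigma_{\min} \le 1$.
 The first coordinate of $\f_2'$ differs by at least $t\omega$ from that of each column of $\F$.
 So $\dist(\F', \F)/2 \ge \omega\epsilon/4$, which proves (a).

 (b) Let $\F = \I$, $\f_r' = \e_r$, and $\f_j' = \e_j + \epsilon\e_r$ for $j<r$.
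 Let $\wt{\A} = (\I, \f_1', \ldots, \f_{r-1}')$.
 The relations $\f_j' = ((1-\epsilon)\e_j + \epsilon\e_r) + \epsilon\e_j$ and $\e_j = \f_j' - \epsilon\e_r$
 show that it arises from either basis with noise columns of norm at most $\epsilon$.
 Since $\|\F' - \I\|_2 \le 1/2$, the singular values of $\F'$ lie in $[1/2, 3/2]$.
 Finally, $(\F'\Pib - \F)\e = (r-1)\epsilon\e_r$ for every $\Pib$,
 so $\dist(\F', \F) \ge (r-1)\epsilon/\sqrt{r}$.
\end{proof}

\subsection{Proof of Theorem \ref{Theo: main}}

From now on, Assumption \ref{Assump} holds, $2 \le r \le p \le m$, and $\|\N\|_{[p]} \le \epsilon$.
For a scale $s$, we write $\nu = \epsilon/s$.
We call $s$ {\it admissible} if $s \le \sigma$ and $\nu \le 1/200$.
We analyze steps 1--3 of Algorithm \ref{Alg: fixed} at an admissible scale,
and then show that Algorithm \ref{Alg: main} finds one.

\subsubsection{Bounds on the Scores}

\begin{lemm} \label{Lemm: scores}
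 If $s$ is admissible, step 1 of Algorithm \ref{Alg: fixed} does not fail.
 After a renumbering of the columns of $\F$, we have, for all $i$ and $j$,
 \begin{equation*}
  1 - W_{ji} \le \gamma_{ij} + 2\nu \quad \mbox{and} \quad \gamma_{\pi_j,j} \le 2\nu.
 \end{equation*}
\end{lemm}
\begin{proof}
 If $\|\z\|_2 \le 1/s$, then $|\z^\top\n_k| \le \nu \le \alpha$ for all $k$.
 So every $\z \in \ZC$ takes values in $[-2\alpha, 1+2\alpha]$ on the columns of $\F$, and hence on each $\GC_j$.
 The $j$th row $\h_j^\top$ of $\F^\dagger$ has norm at most $1/\sigma \le 1/s$
 and satisfies $|\h_j^\top\wt{\a}_k - W_{jk}| \le \alpha$. Thus $\h_j \in \ZC$.
 We obtain
 \begin{equation} \label{Eq: D}
  1 - W_{jk} - 2\alpha \le D_{\pi_j,k} \le (1 - W_{jk})(1+4\alpha) + 2\alpha \le 1 - W_{jk} + 6\alpha,
 \end{equation}
 where the lower bound comes from $\z = \h_j$ and the upper bound from (\ref{Eq: split}).
 The upper bound shows that $\h_j \in \ZC_{\pi_j}$. Hence $\JC$ initially contains every $\pi_j$.

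 Now let $\z \in \ZC_i$ for some $i$. For each $l$, the lower bound in (\ref{Eq: D}) gives
 \begin{equation} \label{Eq: z upper}
  \z^\top\f_l \le \z^\top\wt{\a}_{\pi_l} + \alpha \le 1 - D_{i,\pi_l} + 8\alpha \le W_{li} + 10\alpha.
 \end{equation}
 Since $\z^\top\F\w_i \ge 1-2\alpha$, some $j$ has $\z^\top\f_j \ge 1-2\alpha$.
 By (\ref{Eq: z upper}), $W_{ji} \ge 1-12\alpha$.
 This inequality determines $j$ from $i$, and we call $j$ the {\it type} of $i$.
 For $l \neq j$ we have $W_{li} \le 12\alpha$, so (\ref{Eq: z upper}) yields
 \begin{equation} \label{Eq: gap}
  |\z^\top\f_j - 1| \le 2\alpha \quad \mbox{and} \quad
  -2\alpha \le \z^\top\g \le 22\alpha \ \mbox{for all} \ \g \in \GC_j.
 \end{equation}
 Let $k \in \JC$. If $k$ has type $j$, then (\ref{Eq: split}) and (\ref{Eq: gap}) give
 $\z^\top\wt{\a}_k \ge (1-12\alpha)(1-2\alpha) - 3\alpha > 1/2$.
 If not, then $W_{jk} \le 12\alpha$ and
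 $\z^\top\wt{\a}_k \le 12\alpha(1+2\alpha) + 23\alpha < 1/2$.
 Each pass of the loop therefore deletes exactly the indices of one type.
 All $r$ types occur, so $r$ vectors are recorded.
 We renumber so that $\z_j$ satisfies (\ref{Eq: gap}).

 As $1 - 24\alpha \ge 3/4$, we have $\z_j^\top(\f_j - \a_i) \ge \frac{3}{4}(1 - W_{ji})$ for every $i$.
 By Lemma \ref{Lemm: norm}(c), $|\z_j^\top(\n_{\pi_j} - \n_i)| \le \sqrt{2}\nu \le \frac{3}{2}\nu$. Thus
 \begin{equation*}
  \tfrac{4}{3}\z_j^\top(\wt{\a}_{\pi_j} - \wt{\a}_i) \ge 1 - W_{ji} - 2\nu.
 \end{equation*}
 The left side is at most $\gamma_{ij}$, which proves the first claim.
 For $i = i_j$ it equals $-\gamma_{\pi_j,j}$, which proves the second.
\end{proof}

We keep this numbering.
Since $\gamma_{i_j,j} = 0$, the lemma gives $W_{j,i_j} \ge 1-2\nu$.
Also, $\|\F^\dagger\wt{\A} - \W\|_{[p]} = \|\F^\dagger\N\|_{[p]} \le \nu$. Consequently,
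\begin{equation} \label{Eq: truth}
 (\F^\dagger, \W, \X^*) \in \Omega(\nu).
\end{equation}

\subsubsection{Convergence of the Linearized Steps}

Part (b) of the next lemma expresses the absence of cancellation, and is the center of the proof.

\begin{lemm} \label{Lemm: no cancellation}
 Let $s$ be admissible and $(\Q, \Y, \X) \in \Omega(\nu)$.
 The matrices in (\ref{Eq: EMT}) satisfy the following.
 \begin{enumerate}[{\normalfont (a)}]
  \item $\|\E\|_{[p]} \le 2\nu$, and $T_{jj} \ge 1-4\nu$ and $M_{jj} \ge 1-7\nu$ for all $j$.
  \item $\|\off(\M + \T)\|_2 \le 1.1\,(\|\off(\Y\X)\|_2 + 8\nu)$.
  \item $\|\off(\Y\X)\|_2 \le 17\sqrt{r}\,\nu$.
 \end{enumerate}
\end{lemm}
\begin{proof}
 (a) The first bound follows from $\E = (\Y - \Q\wt{\A}) + \Q\N$.
 By Lemma \ref{Lemm: scores},
 \begin{equation*}
  1 - T_{jj} = \sum_i(1 - W_{ji})X_{ij} \le \sum_i\gamma_{ij}X_{ij} + 2\nu \le 4\nu.
 \end{equation*}
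 Let $i = i_j$. By (\ref{Eq: identity}), Lemma \ref{Lemm: norm}(c) and $\|\w_i\|_2 \le 1$,
 we have $\|\y_i - \M\w_i\|_2 \le 4\nu$.
 The entries of $\M$ are at most one, so
 \begin{equation*}
  1 - 6\nu \le (\M\w_i)_j \le M_{jj}W_{ji} + (1 - W_{ji}).
 \end{equation*}
 Hence $1 - M_{jj} \le 6\nu/W_{ji} \le 6\nu/(1-2\nu) \le 7\nu$.

 (b) For $k \neq l$, nonnegativity and (a) give
 \begin{equation*}
  (\M\T)_{kl} \ge M_{kk}T_{kl} + M_{kl}T_{ll} \ge (1-7\nu)(M_{kl} + T_{kl}).
 \end{equation*}
 Put $\mu = \|\off(\M+\T)\|_2$.
 Then $(1-7\nu)\mu \le \|\off(\M\T)\|_2$ and $\|\off(\T)\|_2 \le \mu$.
 From (\ref{Eq: product}) and (\ref{Eq: substochastic}),
 \begin{equation} \label{Eq: off product}
  \|\off(\Y\X) - \off(\M\T)\|_2 \le 4\nu(2 + \|\off(\T)\|_2).
 \end{equation}
 Together these give $(1-11\nu)\mu \le \|\off(\Y\X)\|_2 + 8\nu$.
 It remains to note that $1/(1-11\nu) \le 1.1$.

 (c) The matrix $\M\T$ is substochastic with diagonal entries at least $1-11\nu$.
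 By (\ref{Eq: substochastic}) and (\ref{Eq: off product}),
 \begin{equation*}
  \|\off(\Y\X)\|_2 \le 11\sqrt{r}\,\nu + 8\nu + 16\sqrt{r}\,\nu^2 \le 17\sqrt{r}\,\nu,
 \end{equation*}
 where we used $r \ge 2$ and $\nu \le 1/200$.
\end{proof}

The iteration removes the factor $\sqrt{r}$ from (c).

\begin{lemm} \label{Lemm: convergence}
 If $s$ is admissible, then $(\Q_L, \Y_L, \X_L) \in \Omega(\nu)$ and $\|\off(\Y_L\X_L)\|_2 \le 12\nu$.
\end{lemm}
\begin{proof}
 Put $\phi_t = \|\off(\Y_t\X_t)\|_2$.
 The sets $\Omega(\tau)$ are convex and grow with $\tau$.
 By (\ref{Eq: truth}), the initial triple lies in $\Omega(\nu)$.
 Suppose that the $t$th triple does, and let $\M$ and $\T$ be attached to it.
 Then $\W\X_t + \Y_t\X^* = \T + \M$.
 By Lemma \ref{Lemm: no cancellation}(b), the triple $(\F^\dagger, \W, \X^*)$ with $\tau = \nu$
 is feasible for $\mathsf{R}_t$.
 So the optimal value is at most $\nu$.
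 The solution $(\Q', \Y', \X')$ therefore lies in $\Omega(\nu)$, and so does the next triple.

 We expand
 \begin{equation*}
  \Y_{t+1}\X_{t+1} = (1-\theta)^2\Y_t\X_t + \theta(1-\theta)(\Y'\X_t + \Y_t\X') + \theta^2\Y'\X'.
 \end{equation*}
 The off-diagonal part of the middle term is bounded by the constraint of $\mathsf{R}_t$,
 and that of the last term by Lemma \ref{Lemm: no cancellation}(c).
 Since $17\sqrt{r}\,\theta = 1$,
 \begin{align*}
  \phi_{t+1} &\le (1-\theta)^2\phi_t + 1.1\,\theta(1-\theta)(\phi_t + 8\nu) + \theta\nu \\
  &\le (1 - 0.9\theta)\phi_t + 9.8\,\theta\nu.
 \end{align*}
 Hence $\phi_{t+1} - 11\nu \le (1-0.9\theta)(\phi_t - 11\nu)$.
 We have $\phi_0 \le 17\sqrt{r}\,\nu$ and $0.9\theta L \ge \ln(17\sqrt{r})$, so
 $\phi_L \le 11\nu + 17\sqrt{r}\,\nu\exp(-0.9\theta L) \le 12\nu$.
\end{proof}

\subsubsection{Rounding to an Index Set}

We must now pick one vector from each group while keeping the $2$-norm small.
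For general vectors, this is a problem of Kadison--Singer type \cite{Mar15};
see \cite{Eze26} for a recent polynomial-time signing algorithm.
Our vectors are nonnegative and have small sums, and this permits an elementary argument.
We use the weights of the Schur test to replace the $2$-norm with $r$ linear constraints.
We then apply the iterated rounding of Beck and Fiala \cite{Bec81},
in the one-sided form of Karp et al.\ \cite{Kar87}.

\begin{lemm} \label{Lemm: rounding}
 Let $\CC_1, \ldots, \CC_r$ be disjoint finite sets.
 For each $i$ in their union, let $\b_i \in \Real^r_+$ satisfy $\e^\top\b_i \le \beta$.
 Let $\x \ge \0$ satisfy $\sum_{i \in \CC_j}x_i = 1$ for all $j$, and put
 $\lambda = \|\sum_i x_i\b_i\b_i^\top\|_2^{1/2}$.
 Then polynomially many operations of linear algebra produce indices $\IC(j) \in \CC_j$ with
 \begin{equation*}
  \|(\b_{\IC(1)}, \ldots, \b_{\IC(r)})\|_2 \le \lambda + \beta.
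 \end{equation*}
\end{lemm}
\begin{proof}
 If $\lambda = 0$, choose in each set any $i$ with $x_i > 0$.
 Assume $\lambda > 0$, and thus $\beta > 0$.
 Let $\H = \sum_i x_i\b_i\b_i^\top$, and take a positive vector $\u$ with $\H\u \le \lambda^2\u$.
 Let $b_{ki}$ be the $k$th entry of $\b_i$. When $b_{ki} > 0$, define
 \begin{equation*}
  q_{ki} = b_{ki} + \lambda\frac{b_{ki}u_k}{\b_i^\top\u}
  \quad \mbox{and} \quad
  c_{ki} = \frac{b_{ki}^2}{q_{ki}},
 \end{equation*}
 and otherwise let $q_{ki} = c_{ki} = 0$.
 Since $\sum_k q_{ki} \le \lambda + \beta$, the Cauchy--Schwarz inequality gives
 \begin{equation} \label{Eq: Schur}
  (\b_i^\top\v)^2 \le (\lambda + \beta)\sum_k c_{ki}v_k^2 \quad \mbox{for all} \ \v \in \Real^r.
 \end{equation}
 Moreover, $c_{ki} \le b_{ki}$ and $c_{ki} \le b_{ki}\b_i^\top\u/(\lambda u_k)$, so that
 \begin{equation} \label{Eq: loads}
  \sum_k c_{ki} \le \beta \quad \mbox{and} \quad
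  \sum_i c_{ki}x_i \le \frac{(\H\u)_k}{\lambda u_k} \le \lambda.
 \end{equation}

 We now modify $\x$. Call $\sum_i c_{ki}x_i$ the {\it load} of row $k$.
 Let $\RC = \{i : 0 < x_i < 1\}$, and call row $k$ {\it active} if
 $\sum_{i \in \RC}c_{ki}(1-x_i) > \beta$.
 Suppose that $\RC \neq \emptyset$ and that $g$ of the sets $\CC_j$ meet $\RC$.
 In each of those sets the fractional entries sum to one, so $\sum_{i \in \RC}(1-x_i) = |\RC| - g > 0$.
 By the first inequality in (\ref{Eq: loads}),
 \begin{equation*}
  \sum_k\sum_{i \in \RC}c_{ki}(1-x_i) \le \beta(|\RC| - g).
 \end{equation*}
 Fewer than $|\RC| - g$ rows are therefore active.
 Hence some nonzero direction supported on $\RC$ preserves the sum over every $\CC_j$
 and the load of every active row.
 Move $\x$ in this direction until another entry reaches $0$ or $1$, update $\RC$ and the active rows, and repeat.
 Each move shrinks $\RC$. At the end, $\x$ selects one index $\IC(j)$ from each $\CC_j$.

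 Consider the first time at which row $k$ is not active.
 Its load is then still at most $\lambda$.
 Only the entries then in $\RC$ change afterwards, and none exceeds one,
 so the load grows by at most $\beta$ in total.
 Thus $\sum_{i \in \IC}c_{ki} \le \lambda + \beta$ for every $k$.
 Summing (\ref{Eq: Schur}) over $i \in \IC$ gives
 $\sum_{i \in \IC}(\b_i^\top\v)^2 \le (\lambda+\beta)^2\|\v\|_2^2$.
\end{proof}

\begin{prop} \label{Prop: fixed scale}
 If $s$ is admissible, Algorithm \ref{Alg: fixed} does not fail.
 In the numbering of Lemma \ref{Lemm: scores}, its output satisfies
 \begin{equation*}
  \|\Q\F - \I\|_2 \le 31\nu, \qquad
  \|\Q\wt{\A} - \wh{\W}\|_{[p]} \le 37\nu, \qquad
  \|\W(\IC) - \I\|_2 \le 82\nu.
 \end{equation*}
\end{prop}
\begin{proof}
 Let $\E$ and $\M$ be attached to the final triple of step 2.
 Lemmas \ref{Lemm: no cancellation}(b) and \ref{Lemm: convergence} give $\|\off(\M)\|_2 \le 22\nu$.
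 By Lemma \ref{Lemm: no cancellation}(a), $\|\M - \I\|_2 \le 29\nu$,
 and the first bound follows from (\ref{Eq: identity}).

 Step 3 examines the value $\beta^* = \max_j(1 - Y_{j,\pi_j}) = \max_j(1 - M_{jj}) \le 7\nu$.
 For this value, $\pi_j \in \CC_j$ for all $j$, and $(\b_{\pi_1}, \ldots, \b_{\pi_r}) = \off(\M)$.
 So the step does not fail, and $\lambda(\beta^*) \le 22\nu$.
 For the chosen $\beta$, we have $\e^\top\b_i \le \beta$ because $\Y$ is substochastic.
 The vectors selected by Lemma \ref{Lemm: rounding} are the columns of $\off(\Y(\IC))$. Hence
 \begin{equation*}
  \|\wh{\W} - \Y\|_2 = \|\Y(\IC) - \I\|_2 \le \lambda(\beta) + 2\beta
  \le \lambda(\beta^*) + 2\beta^* \le 36\nu.
 \end{equation*}
 Together with $\|\Q\wt{\A} - \Y\|_{[p]} \le \nu$, this proves the second bound. Finally,
 \begin{equation*}
  \Q\F(\W(\IC) - \I) = (\Y(\IC) - \I) - \E(\IC) - (\Q\F - \I).
 \end{equation*}
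 The right side has $2$-norm at most $(36+2+31)\nu$, while $\sigma_{\min}(\Q\F) \ge 1 - 31\nu \ge 0.845$.
 The third bound follows from $69/0.845 < 82$.
\end{proof}

\subsubsection{Choice of the Scale}

The last lemma justifies the stopping test of Algorithm \ref{Alg: main}.
It makes no assumption on the scale at which its data were produced.

\begin{lemm} \label{Lemm: scale}
 Let $\wh{\W} \in \YC$ satisfy $\wh{\W}(\IC) = \I$ for some $\IC$.
 If $\|\Q\A - \wh{\W}\|_{[p]} \le 0.1$, then $\|\Q\|_2 \ge 1/(2\sigma)$.
\end{lemm}
\begin{proof}
 Attach $\E$, $\M$ and $\T$ to $(\Q, \wh{\W}, \X_{\IC})$.
 By (\ref{Eq: identity}), $\I - \M\T = \E\X_{\IC} - \E\X^*\T$.
 The columns of $\T$ have norm at most one, so $(\M\T)_{jj} \ge 0.8$ for every $j$.
 As $\T$ is substochastic, each row of $\M$ has an entry of size at least $0.8$.
 As $\M$ is substochastic, these entries lie in different columns.
 Thus $\M\T \ge 0.8\,\Pib'\T \ge \0$ for some permutation matrix $\Pib'$. By (\ref{Eq: product}),
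 \begin{equation*}
  0.8\|\T\|_2 \le \|\M\T\|_2 \le 1 + 0.1(1 + \|\T\|_2),
 \end{equation*}
 that is, $\|\T\|_2 \le 11/7$.
 Since $\Q\F\T = \I - \E\X_{\IC}$, we obtain
 \begin{equation*}
  0.9 \le \sigma_{\min}(\Q\F\T) \le \sigma_{\min}(\Q\F)\|\T\|_2 \le \tfrac{11}{7}\sigma\|\Q\|_2,
 \end{equation*}
 and so $\sigma\|\Q\|_2 > 1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: main}]
 By Lemma \ref{Lemm: norm}(b), either hypothesis gives $\|\N\|_{[p]} \le \epsilon$.
 The initial scale $s_0 = \sigma_r(\wt{\A})$ satisfies
 \begin{align*}
  s_0 &\ge \sigma_{\min}(\F + \N\X^*) \ge \sigma - \epsilon > 5\sigma/6, \\
  s_0 &\le \sigma\|\W\|_2 + \|\N\|_2 \le \sqrt{m}(\sigma + \epsilon).
 \end{align*}
 Unless it stops earlier, step 2 of Algorithm \ref{Alg: main} therefore reaches a scale in $(5\sigma/6, \sigma]$
 after $O(\log m)$ repetitions.
 There $\nu \le 1.2\delta \le 0.0024$, so the scale is admissible.
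 Since $37\nu < 0.09$, Proposition \ref{Prop: fixed scale} shows that the step stops.

 Let $s_1$ be the scale at which it stops. We have just seen that $s_1 > 5\sigma/6$.
 The output at this scale satisfies $\|\Q\A - \wh{\W}\|_{[p]} \le 0.09 + \epsilon/s_1 < 0.1$.
 Lemma \ref{Lemm: scale} and $\|\Q\|_2 \le 1/s_1$ give $s_1 \le 2\sigma$.
 The final scale $s = s_1/2$ thus lies in $(\sigma/2.4, \sigma]$.
 It is admissible, since $\nu \le 2.4\delta \le 1/200$.

 We apply Proposition \ref{Prop: fixed scale} at this scale.
 It gives (b) and the first bound in (a), because $31 \cdot 2.4 < 75$ and $82 \cdot 2.4 < 200$.
 Then
 \begin{equation*}
  \|\wt{\A}(\IC) - \F\|_2 \le \|\F\|_2\|\W(\IC) - \I\|_2 + \|\N\X_{\IC}\|_2
  \le (200\kappa(\F) + 1)\epsilon,
 \end{equation*}
 which is (\ref{Eq: main}).
 The second bound in (a) follows from (\ref{Eq: split}),
 since $1 - W_{j,\IC(j)} \le 200\delta$ and $\|\f_j - \g\|_2 \le 2\max_l\|\f_l\|_2$ for $\g \in \GC_j$.

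 For (c), let $p=m$ and $\C = \F(\Q\F)^{-1}$.
 Then $\C\Q\A = \A$, and $\|\C\|_2 \le \|\F\|_2/0.85$ by (b).
 Also, $\|\Q\A - \wh{\W}\|_2 \le 38\nu \le 92\delta$. Therefore
 \begin{equation*}
  \|\wt{\A} - \C\wh{\W}\|_2 = \|\N + \C(\Q\A - \wh{\W})\|_2 \le (110\kappa(\F) + 1)\epsilon.
 \end{equation*}
 We have $\wt{\A} - \wh{\F}\wh{\W} = (\wt{\A} - \C\wh{\W})(\I - \wh{\W}^\dagger\wh{\W})$,
 and the last factor is an orthogonal projector. This proves (c).
\end{proof}

\end{document}
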